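# The Price of Monotonicity in Contention Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** To round correlated stochastic knapsack with a submodular objective, Yang, Khuller, Choudhary, Mitra and Mahadik make a contention resolution scheme monotone by adding phantom items. We ask whether every scheme can be made monotone, and at what cost. For any downward-closed constraint on $n$ items with random states, we show that a scheme of balance $\alpha$ yields a monotone scheme of balance $\Omega\big(\alpha/\sqrt{\log n\,\log(2/\alpha)}\big)$. For every fixed $\alpha<1$ this is optimal up to a constant factor. In particular, a scheme may keep each item with probability $0.99$ while the best monotone scheme guarantees only $\Theta(1/\sqrt{\log n})$.

## 1 Introduction

Contention resolution is a standard way to round a fractional solution. Items are sampled independently, and a scheme discards some of them to restore feasibility, keeping each with probability at least $\alpha$. The rounding theorem for submodular objectives [3, 6] also requires the scheme to be *monotone*: an item must not suffer when its competitors shrink or disappear. The same property allows schemes for different constraints to be intersected [3].

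Monotonicity is a central obstacle in the work of Yang et al. [14] on correlated stochastic knapsack. They observe that Ma's rounding [10] lacks it. They design a new rounding in which simulated *phantom items* occupy time slots, and suggest that this device could be useful elsewhere. We ask how far such a repair can go. *Can every scheme be made monotone, by phantom items or by any other means, and how much balance must be lost?*

### 1.1 Formal Problem Statement

We use the model of [6, 14]. There are $n\ge2$ items, each with a state in $\{0,\dots,d\}$, where $0$ means absent. We write $v\sim q$ if the states are independent with $\Pr[v(i)=j]=q_i(j)$. The feasible vectors form a downward-closed family $\mathcal F\subseteq\{0,\dots,d\}^n$. When $d=1$ we identify vectors with sets.

A *scheme* is a randomized map $\psi:\{0,\dots,d\}^n\to\mathcal F$ with $\psi(v)(i)\in\{0,v(i)\}$. It *keeps* $i$ if $\psi(v)(i)=v(i)>0$.

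- It is an *$\alpha$-CRS*, or has *balance* $\alpha$, if $\Pr_{v\sim q}[\psi(v)\text{ keeps }i\mid v(i)=j]\ge\alpha$ whenever $j\ge1$ and $q_i(j)>0$.
- It is *monotone* if $\Pr[\psi(u)\text{ keeps }i]\ge\Pr[\psi(v)\text{ keeps }i]$ whenever $u\le v$ and $u(i)=v(i)$.

### 1.2 Our Contributions

Below, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *If $(\mathcal F,q)$ has an $\alpha$-CRS with $\alpha>0$, then it has a monotone CRS of balance*
$$\frac{c\,\alpha}{\sqrt{\ln n\cdot\ln(2/\alpha)}}.$$

**Theorem 2.** *Let $n\ge16$ and $n^{-1/2}\le\alpha<1$. Some instance with $n$ items and $d=1$ has an $\alpha$-CRS, while every monotone CRS for it has balance at most*
$$\frac{C\,\alpha}{(1-\alpha)^{3/2}\sqrt{\ln n}}.$$

For every fixed $\alpha\in(0,1)$, the price of monotonicity is therefore a factor $\Theta(\sqrt{\log n})$, whatever the number of states. The loss persists when good schemes exist on the whole polytope, which is the setting of [2, 3].

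**Theorem 3.** *For $n\ge16$ there is a downward-closed $\mathcal F\subseteq\{0,1\}^n$ with the following properties. Every product distribution with marginals in $\operatorname{conv}\mathcal F$ has a $1/13$-CRS. For one of these distributions, every monotone CRS has balance at most $C/\sqrt{\ln n}$.*

When $\alpha$ may depend on $n$, we determine the largest loss up to a factor $\log\log n$.

**Corollary 4.** *Over all instances with $n$ items, the largest ratio of the best balance to the best monotone balance is $O(\log n)$ and $\Omega(\log n/\log\log n)$.*

Theorem 1 is an existence result, and we make no claim about running time. Theorems 2 and 3 hold against schemes with unlimited computation.

### 1.3 Comparison with Previous Work

For matroid polytopes, the optimal worst-case balance $1-1/\mathrm e$ is attained by a monotone scheme [3]. The closest earlier separation concerns bipartite matchings. Bruggmann and Zenklusen [2] showed that the optimal monotone balance there is about $0.476$, and Nuti and Vondrák [11] reached $0.509$ without monotonicity. We know of no earlier example in which constant balance is possible but constant monotone balance is not.

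### 1.4 Our Techniques

A monotone scheme must withstand an adversary who secretly picks a target item and lowers the states of the others. We disguise the adversary's input as a true sample in two phases, and then call the given scheme.

The *completion phase* adds phantom items. They restore the overall distribution up to a polynomial factor, and no set of phantoms appears more often than it would in a fresh sample. Conditioning on the target costs one more polynomial factor.

The *smoothing phase* resamples all but a $\theta$ fraction of the coordinates. Because no set is strongly overrepresented, hypercontractivity removes the remaining bias at $\theta\approx1/\sqrt{\log n}$.

In the hard instance, feasibility bounds a signed sum along the paths of a tree. On a true sample, the sum has $O(\log n)$ fair signs and stays within $O(\sqrt{\log n})$. On a suitably thinned sample, every kept item adds a unit of drift.

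## 2 Other Related Works

**Contention resolution.** The framework is due to Chekuri, Vondrák and Zenklusen [3], who showed by duality that the best balance equals the correlation gap. As stressed in [2], that argument need not produce a monotone scheme. Fukunaga et al. [6] extended the framework to items with states. Recent constructions, such as [4, 5], verify monotonicity separately for each scheme.

**Couplings and hypercontractivity.** Lemma 8 refines Strassen's monotone coupling [13] when the larger measure is a product. Its proof selects an extremal subset of a random sample, in the spirit of Park and Pham [12]. Lemmas 9 and 10 are variants of the global hypercontractivity and level inequalities of Keevash et al. [8] and Keller, Lifshitz and Marcus [9]. The analytic method is theirs, and we prove the versions we need.

## 3 Preliminary

Given a finite set $E$ and probabilities $x_e\in(0,1/2]$, let $P$ be the product distribution on subsets of $E$, and write $x^S=\prod_{e\in S}x_e$. A random set $B$ is *dominated* if $\Pr[B\in\mathcal U]\le P(\mathcal U)$ for every upward-closed family $\mathcal U$. We use Harris's inequality [7]: under a product distribution, an increasing event and a decreasing event are nonpositively correlated.

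Through Section 5, fix an $\alpha$-CRS $\psi$ with $\alpha>0$. If $q_i(j)>0$, then item $i$ alone in state $j$ is feasible, since $\mathcal F$ is downward-closed.

### 3.1 Reduction to a Game

A *challenge* is a triple $(i,j,b)$ with $j\ge1$ and $q_i(j)>0$. Here $b$ maps each $v$ with $v(i)=j$ to a vector $u\le v$ with $u(i)=j$. The *payoff* of a scheme $\varphi$ is
$$\Pr_{v\sim q}[\varphi(b(v))\text{ keeps }i\mid v(i)=j].$$

**Lemma 5.** *Suppose that against every distribution over challenges, some scheme has expected payoff at least $\beta$. Then there is a monotone $\beta$-CRS.*

*Proof.* There are finitely many challenges and deterministic schemes. By the minimax theorem, one scheme $\varphi$ has payoff at least $\beta$ against every challenge. Let $y_i(v)=\Pr[\varphi(v)\text{ keeps }i]$ and
$$y_i^-(v)=\min\{y_i(u):u\le v,\ u(i)=v(i)\}.$$
Run $\varphi$, and retain each kept item $i$ with probability $y_i^-(v)/y_i(v)$. The resulting scheme keeps $i$ with probability $y_i^-(v)$, so it is monotone. Taking $b(v)$ to be a minimizer shows that it has balance $\beta$. ∎

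### 3.2 Reduction from States to Tokens

Let $t_i(j)=\Pr_{v\sim q}[v(i)\ge j]$. A state $j\ge1$ of item $i$ is *rare* if $t_i(j)\le1/(2n)$, and *common* otherwise. For a common state, let $\ell_i(j)$ be the least integer $\ell\ge1$ with $2^{-\ell}\le t_i(j)$. Then $\ell_i$ is nondecreasing and
$$t_i(j)/2\le2^{-\ell_i(j)}\le t_i(j).$$
Define the set of *tokens* and their probabilities by
$$E=\{(i,\ell):1\le i\le n,\ \ell\ge1,\ 2^\ell<4n\},\qquad x_{(i,\ell)}=2^{-\ell-1}.$$
Thus $|E|\le2n^2$ and $1/(8n)\le x_e\le1/4$.

To *encode* a vector $u$, toss an independent coin with success probability $1/4$ for each item. The encoding $B$ contains $(i,\ell_i(u(i)))$ whenever the coin of $i$ succeeds and $u(i)$ is common.

**Lemma 6.** *Fix a challenge $(i,j,b)$ and the coin of $i$. Draw $v\sim q$ given $v(i)=j$. The encoding of $b(v)$, with any token of $i$ removed, is dominated.*

*Proof.* For $k\ne i$, let $A_k$ be empty if the coin of $k$ fails. Otherwise let it consist of the tokens $(k,\ell_k(j'))$ for all common $j'\le v(k)$. These sets are independent, and the encoding takes at most one token from each.

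Let $X\sim P$, and let $W$ be a nonempty set of tokens of $k$ with lowest level $\ell$. If $A_k$ meets $W$, then the coin succeeded and $v(k)\ge j'$ for some $j'$ with $t_k(j')\le2^{1-\ell}$. Hence
$$\Pr[A_k\cap W\ne\emptyset]\le\tfrac14\,2^{1-\ell}=x_{(k,\ell)}\le\Pr[X\cap W\ne\emptyset].$$

For upward-closed $\mathcal U$, consider the event that a member of $\mathcal U$ can be formed from at most one token of each $A_k$. With all sets but $A_k$ fixed, this event is certain, impossible, or of the form $A_k\cap W\ne\emptyset$. We may therefore replace each $A_k$ in turn by the tokens of $k$ in $X$ without decreasing its probability. After all replacements, the event implies $X\in\mathcal U$. ∎

**Lemma 7.** *There is a randomized decoding $X\mapsto v'$, acting independently on the tokens of each item, such that $X\sim P$ gives $v'\sim q$, and $(i,\ell_i(j))\in X$ implies $v'(i)\ge j$.*

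*Proof.* Let $m_i$ be the largest common $j$ with $(i,\ell_i(j))\in X$, or $0$ if there is none. For $X\sim P$ and common $j$,
$$\Pr[m_i\ge j]\le\sum_{\ell\ge\ell_i(j)}2^{-\ell-1}\le t_i(j).$$
So $m_i$ is stochastically at most $q_i$, and it can be raised at random to a state with law $q_i$. ∎

## 4 Completion Phase

The next lemma supplies the phantoms, which are the elements of $Y\setminus B$.

**Lemma 8.** *Let $B\subseteq E$ be random, with $\Pr[B\in\mathcal U]\le\kappa P(\mathcal U)$ for every upward-closed $\mathcal U$. There is a randomized map $B\mapsto Y\supseteq B$ such that*

1. *$\Pr[S\subseteq Y\mid B]\le x^{S\setminus B}$ for every $S\subseteq E$;*
2. *$\Pr[Y=A]\le\kappa P(A)$ for every $A\subseteq E$.*

*Proof.* For a fixed set $D$, let $\mathcal K_D$ be the set of laws of random supersets $Y\supseteq D$ with $\Pr[S\subseteq Y]\le x^{S\setminus D}$ for all $S$. This is a nonempty polytope. The laws of $Y$ obtainable under condition 1 form the polytope $\sum_D\Pr[B=D]\,\mathcal K_D$.

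Suppose that none of them satisfies condition 2. A separating hyperplane gives $w:2^E\to\mathbb R_{\ge0}$ with
$$\mathbb E\,m(B)>\kappa\,\mathbb E_P\,w,\qquad\text{where } m(D)=\min_{\nu\in\mathcal K_D}\mathbb E_\nu\,w. \tag{1}$$
List all subsets of $E$ in nonincreasing order of $m$. For $X\sim P$, let $D^*$ be the first listed set contained in $X$.

The event $D^*=D$ says that $D\subseteq X$ and that no earlier set is contained in $X$. Given $D\subseteq X$, the remaining coordinates are independent, and the second condition is a decreasing event. Harris's inequality gives
$$\Pr[S\subseteq X\mid D^*=D]\le x^{S\setminus D}.$$
Thus the law of $X$ given $D^*=D$ belongs to $\mathcal K_D$, and $\mathbb E_P\,w\ge\mathbb E\,m(D^*)$.

Now $m(D^*)=\bar m(X)$, where $\bar m(A)=\max_{D\subseteq A}m(D)$ is nonnegative and increasing. Applying the hypothesis to the families $\{\bar m>t\}$ and integrating over $t$ gives
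$$\mathbb E\,m(B)\le\mathbb E\,\bar m(B)\le\kappa\,\mathbb E_P\,\bar m\le\kappa\,\mathbb E_P\,w.$$
This contradicts (1). ∎

## 5 Smoothing Phase

### 5.1 Removing the Remaining Bias

In this subsection, $E$ is any finite set with probabilities $x_e\in(0,1/2]$. A *$\theta$-noisy copy* of a set copies each coordinate independently with probability $\theta$, and otherwise resamples it from $P$.

**Lemma 9.** *Let $2\le r'\le r$, $\alpha\ge\exp(-r')$ and $\theta=1/(288\sqrt{rr'})$. Suppose that a random set $Y$ satisfies*
$$\Pr[Y=A]\le\exp(r)P(A)\quad\text{and}\quad\Pr[S\subseteq Y]\le2^{|S|}x^S\qquad\text{for all }A,S.$$
*If $X$ is a $\theta$-noisy copy of $Y$, then $\mathbb E\,a(X)\ge\alpha/2$ for every $a:2^E\to[0,1]$ with $\mathbb E_P\,a\ge\alpha$.*

All norms are taken under $P$. Let $\chi_e(A)=(\mathbf 1[e\in A]-x_e)/\sqrt{x_e(1-x_e)}$. The products $\chi_S=\prod_{e\in S}\chi_e$ form an orthonormal basis. For $g=\sum_S\hat g(S)\chi_S$, define
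$$T_\rho g=\sum_S\rho^{|S|}\hat g(S)\chi_S,\qquad D_Sg=\sum_{U\supseteq S}\hat g(U)\chi_{U\setminus S}.$$
If $Y$ has density $f$ with respect to $P$, its $\theta$-noisy copy has density $T_\theta f$. Also, $D_S$ is the composition, over $e\in S$, of the operators
$$D_eg=\sqrt{x_e(1-x_e)}\,\big(g|_{e=1}-g|_{e=0}\big).$$
We need one inequality, proved in Appendix A.1. Write $\rho_r=1/(4\sqrt r)$.

**Lemma 10.** *Let $r\ge2$. If $\|D_Sg\|_2\le\Lambda\sqrt{x^S/r^{|S|}}$ for every $S$, including $S=\emptyset$, then $\|T_{\rho_r}g\|_r\le\Lambda$.*

*Proof of Lemma 9.* Let $\mathcal C$ be the compact class of functions $f:2^E\to[0,\exp(r)]$ such that
$$\mathbb E_{A\sim P}[f(A)\mid S\subseteq A]\le2^{|S|}\quad\text{for all }S.$$
It contains the density of $Y$. Put $\rho=\rho_r$ and $\Lambda=\max_{f\in\mathcal C}\|T_\rho f\|_2$.

If $f\in\mathcal C$, then $\frac12f|_{e=1}\in\mathcal C$ by definition, and $\frac12f|_{e=0}\in\mathcal C$ because $1-x_e\ge\frac12$. Hence $D_Sf$ is a signed sum of $2^{|S|}$ members of $\mathcal C$, multiplied by a factor of at most $2^{|S|}\sqrt{x^S}$. Consequently,
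$$\|D_ST_\rho f\|_2=\rho^{|S|}\|T_\rho D_Sf\|_2\le(4\rho)^{|S|}\sqrt{x^S}\,\Lambda=\Lambda\sqrt{x^S/r^{|S|}}. \tag{2}$$
Lemma 10 gives $\|T_\rho T_\rho f\|_r\le\Lambda$. For a maximizer $f$, Hölder's inequality yields
$$\Lambda^2=\langle f,T_\rho T_\rho f\rangle\le\|f\|_{r/(r-1)}\,\Lambda\le\exp(1)\,\Lambda,$$
using $f\le\exp(r)$ and $\mathbb E_Pf\le1$. So $\Lambda\le3$.

Now let $f$ be the density of $Y$, and set $g=T_{1/18}T_\rho f-1$. This function has mean zero, and $T_{1/18}$ shrinks every nonconstant coefficient by a factor of at least $18$. By (2) and $r'\le r$,
$$\|D_Sg\|_2\le\tfrac16\sqrt{x^S/(r')^{|S|}}\quad\text{for all }S.$$
Since $\theta=\rho_{r'}\rho_r/18$, Lemma 10 with exponent $r'$ gives $\|T_\theta f-1\|_{r'}\le1/6$. Let $\mu=\mathbb E_P\,a\ge\exp(-r')$. By Hölder's inequality,
$$|\mathbb E\,a(X)-\mu|=|\langle a,T_\theta f-1\rangle|\le\tfrac16\,\mu^{1-1/r'}\le\mu/2.\qquad∎$$

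### 5.2 Rounding Algorithm

The following scheme answers a given distribution over challenges. Its completion map and the value of $\theta$ are specified in the proof.

> **Algorithm 1.** On input $u$:
> 1. Encode $u$ as a token set $B$.
> 2. Add phantoms by Lemma 8 to obtain $Y$.
> 3. Take a $\theta$-noisy copy $X$ of $Y$.
> 4. Decode $X$ to $v'$ and run $\psi(v')$.
> 5. Keep each item $i$ such that $0<u(i)\le v'(i)$ and $\psi(v')$ keeps $i$.

The output is at most $\psi(v')$, so it is feasible.

*Proof of Theorem 1.* If $\alpha<1/n$, choose one of the $n$ items uniformly, and keep it if its state is nonzero and has positive probability. This scheme is monotone with balance $1/n$. So assume $\alpha\ge1/n$, and set
$$r=6\ln n,\qquad r'=2+\ln(1/\alpha)\le r,\qquad\theta=\frac1{288\sqrt{rr'}}.$$
By Lemma 5, it suffices to obtain payoff $\theta\alpha/32$ against a random challenge $(i,j,b)$ with known distribution.

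*Case 1: $j$ is rare with probability at least $1/2$.* Keep an item if it is the only one in a rare state and that state has positive probability. If a competitor is rare in $b(v)$, it is also rare in $v$. By the union bound, some competitor is rare in $v$ with probability at most $1/2$. The payoff is at least $1/4$.

*Case 2: $j$ is common with probability at least $1/2$.* Condition throughout on the event that $j$ is common and the coin of $i$ succeeds. This event has probability at least $1/8$. On it, the token $e^*=(i,\ell_i(j))$ lies in $B$.

By Lemma 6, the law of $B\setminus\{e\}$ given $e^*=e$ is a mixture of dominated laws, so it is dominated. For upward-closed $\mathcal U$, it follows that
$$\Pr[B\in\mathcal U\mid e^*=e]\le P(\{A:A\cup\{e\}\in\mathcal U\})\le P(\mathcal U)/x_e\le8nP(\mathcal U).$$
Averaging over $e^*$, we may apply Lemma 8 to the law of $B$ with $\kappa=8n$. We use the resulting map in Algorithm 1, extending it arbitrarily to other inputs. The map sees $B$ but not $e^*$.

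Call $e$ *frequent* if $\Pr[e^*=e]\ge1/(2|E|)$. The token $e^*$ is frequent with probability at least $1/2$. Fix a frequent token $e$ of an item $i$, and let $P'$ be the product distribution on $E\setminus\{e\}$. For $A,S\subseteq E\setminus\{e\}$, the two conclusions of Lemma 8 give
$$\Pr[Y\setminus\{e\}=A\mid e^*=e]\le2|E|\cdot8n\,x_eP'(A)\le8n^3P'(A)\le\exp(r)P'(A)$$
and
$$\Pr[S\subseteq Y\mid e^*=e]\le\sum_{U\subseteq S}\Pr[U\subseteq B\mid e^*=e]\,x^{S\setminus U}\le2^{|S|}x^S.$$
Thus, given $e^*=e$, Lemma 9 applies to $Y\setminus\{e\}$.

Let $a(A)$ be the probability that $\psi$ keeps $i$ on the decoding of $A\cup\{e\}$. If $A\sim P'$, then by Lemma 7 the decoded state of $i$ is nonzero and lies in the support of $q_i$. The other decoded states are independent of it and follow $q$. Hence $\mathbb E_{P'}\,a\ge\alpha$, and Lemma 9 gives
$$\mathbb E[a(X\setminus\{e\})\mid e^*=e]\ge\alpha/2.$$
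Independently, $e\in X$ with probability at least $\theta$, and in that case $v'(i)\ge j$. The payoff is therefore at least $\frac18\cdot\frac12\cdot\theta\cdot\frac\alpha2=\theta\alpha/32$. ∎

## 6 Hard Instances

### 6.1 Construction

Fix integers $s,K\ge1$ and a real $\delta\in(0,1/4]$, and put $h=s/\sqrt\delta$. We use $K$ disjoint copies of the following rooted tree of depth $s$.

Every inner node carries $s$ *groups* of items, and each group is a copy of $\mathbb F_2^s$. The node has one child for each *label* $(\varepsilon,z)$ with $\varepsilon\in\{\pm1\}^s$ and $z\in\mathbb F_2^s\setminus\{0\}$. This label gives item $a$ in group $g$ of the parent the *sign*
$$\varepsilon_g(-1)^{z\cdot a}.$$
Exactly half of each group gets each sign. One tree has at most $s2^s\cdot2\cdot4^{s(s-1)}\le4^{s^2}$ items.

Suppose that one *leader* is chosen in every group of one tree. The root has *score* $0$. The score of a child is the score of its parent plus the signs that its label gives to the parent's $s$ leaders. A node is *open* if it and all its ancestors have score at most $h$.

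A set is feasible if it lies in one tree and, for some choice of leaders, consists of leaders at open nodes. This family is downward-closed. Under $q$, each item is present with probability $p=\delta2^{-s}$.

### 6.2 Analysis

Theorem 2 rests on two lemmas.

**Lemma 11.** *The instance has a CRS of balance $(1-2\delta)/K$.*

**Lemma 12.** *Every monotone CRS for the instance has balance at most $12\,\delta^{-3/2}/(Ks)$.*

*Proof of Lemma 11.* Choose a tree uniformly. In each of its groups, choose a leader uniformly among the present items, or among all items if none is present. Keep the present leaders at open nodes.

A present item in the chosen tree is alone in its group with probability at least $1-\delta$. The leaders in the other groups are independent and uniform. The scores on the path to the item's node are therefore partial sums of at most $s^2$ independent fair signs. By Kolmogorov's maximal inequality, the node fails to be open with probability at most $s^2/h^2=\delta$. ∎

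*Proof of Lemma 12.* Let $\varphi$ be a monotone $\beta$-CRS, and put
$$\gamma=1-(1-p)^{2^{s-1}}\ge1-\exp(-\delta/2)\ge\delta/4.$$
Form a random input $B$ independently across groups. In each group, $B$ contains one uniform item with probability $\gamma$, and no item otherwise.

Given $B$, run a random walk from root to leaf in each tree, independently of the randomness of $\varphi$. At each inner node, choose $z\ne0$ uniformly. If $B$ has an item in group $g$, choose $\varepsilon_g$ so that this item has sign $+1$. Otherwise choose $\varepsilon_g$ by a fair coin. Move to the child labelled $(\varepsilon,z)$. Let $N$ count the items of $\varphi(B)$ at visited nodes.

*Lower bound on $\mathbb E N$.* Fix an item $e$ at a node $\nu$, and condition on $e\in B$ and on the walk visiting $\nu$. The probability of this visit given $B$ is a product over groups, so the groups of $B$ remain independent. By Bayes' rule:

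- a group at a proper ancestor of $\nu$ contains, with probability $\gamma$, one uniform item from the half that is positive under the next label on the path, and is otherwise empty;
- the group of $e$ contains only $e$;
- every other group has its original law.

We can couple this conditional input inside a sample $X\sim q$ conditioned on $e\in X$. In an ancestor's group, pick a uniform item of $X$ in the positive half, if there is one. This happens with probability exactly $\gamma$. In a group of the third kind, do the same with a uniformly random half. Monotonicity now gives
$$\Pr[e\in\varphi(B)\mid e\in B,\ \nu\text{ visited}]\ge\beta.$$
Each walk visits $s$ inner nodes, and a visit to a node is independent of the part of $B$ at that node. Summing over items gives $\mathbb EN\ge\beta\gamma s^2K$.

*Upper bound on $\mathbb E N$.* Condition on $B$ and $\varphi(B)$. Fix a tree and leaders witnessing that $\varphi(B)$ is feasible. When the walk leaves a node, the expected sign of a leader $a$ is:

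- $1$, if $a\in B$;
- $0$, if its group contains no item of $B$;
- $\mathbb E_z(-1)^{z\cdot(a+b)}=-1/(2^s-1)$, if its group contains an item $b\ne a$ of $B$.

At a node with $k$ kept items, the score therefore increases in expectation by at least $k-s/(2^s-1)\ge k-1$.

Stop the walk at its first node that is not open, or at a leaf. All items counted by $N$ lie before this point. The walk takes at most $s$ steps, and its final score is at most $h+s$. Hence $\mathbb EN-s\le h+s$, so $\mathbb EN\le3h$.

Together, the two bounds give $\beta\le3h/(\gamma s^2K)\le12\,\delta^{-3/2}/(Ks)$. ∎

*Proof of Theorem 2.* Take
$$\delta=\min\{1/4,(1-\alpha)/2\},\qquad K=\max\{1,\lfloor1/(2\alpha)\rfloor\},$$
and let $s$ be the largest integer with $4^{s^2}\le\sqrt n$. Since $K\le\sqrt n$, there are at most $n$ items. Pad the instance with items that are never present and belong to no feasible set.

Lemma 11 gives balance at least $\alpha$. Lemma 12 gives the claimed bound, because $1/K\le4\alpha$, $\delta\ge(1-\alpha)/4$ and $s=\Theta(\sqrt{\ln n})$. ∎

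### 6.3 Schemes for the Whole Polytope

*Proof of Theorem 3.* Use the same $s$ with $K=1$ and $\delta=1/4$, so that $h=2s$. With independent uniform leaders, each item is a leader at an open node with probability at least $\frac34 2^{-s}\ge p$. The marginals of $q$ therefore lie in $\operatorname{conv}\mathcal F$, and Lemma 12 proves the claim about monotone schemes.

Now take any $x\in\operatorname{conv}\mathcal F$. For a choice of leaders $L$, let $S_L$ be the set of all leaders at open nodes. Then $x\le y$ for some convex combination $y$ of the indicators of these sets. In particular, $y(G)\le1$ for each group $G$.

Along a path from the root to any node, the signs given to the items of $S_L$ sum to at most $h+s=3s$. Indeed, this sum is the score of the first node that is not open, or of the last node if all are open. By linearity, the $y$-weighted sum of signs is also at most $3s$.

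Given a sample with marginals $x$, mark each present item independently with probability $1/6$. If a group has exactly one marked item, make it the leader. An item $e$ becomes leader in this way with probability at most $x_e/6\le y_e/6$. In the remaining cases, we can therefore draw the leader of each group $G$ independently so that overall
$$\Pr[e\text{ is the leader of }G]=\frac{y_e}6+\Big(1-\frac{y(G)}6\Big)2^{-s}.$$
Keep the present leaders at open nodes.

The uniform part of this law has mean sign zero, so every node has expected score at most $s/2$. By Kolmogorov's inequality, a node is open with probability at least $1-s^2/(3s/2)^2=5/9$. Independently, a present item is the only marked one in its group with probability at least $\frac16\cdot\frac56$. The balance is at least $25/324>1/13$. ∎

## 7 Conclusion

Phantom items, followed by resampling and discarding, make any scheme of constant balance monotone at a loss of $O(\sqrt{\log n})$. In the worst case no method does better. A repair with constant loss, such as the one sought in [14], must therefore use the structure of the constraint.

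Two questions remain open. For small $\alpha$, Theorems 1 and 2 differ by a factor $\sqrt{\log(2/\alpha)}$, and Corollary 4 shows that this factor cannot simply be dropped from Theorem 1. We also do not know whether the conversion can be done in polynomial time with oracle access to the given scheme.

## A Missing Proofs

### A.1 Proof of Lemma 10

Put $\rho=\rho_r$ and $\lambda_e=\frac12(r/x_e)^{r/2-1}$. We first show that vectors $a,b$ in a Euclidean space satisfy
$$\mathbb E\|a+\rho\chi_eb\|^r\le\big(\|a\|^2+\tfrac12\|b\|^2\big)^{r/2}+\lambda_e\|b\|^r. \tag{3}$$

We have $\mathbb E\chi_e=0$, $\mathbb E\chi_e^2=1$ and $|\chi_e|\le x_e^{-1/2}$. The Hessian of $\|\cdot\|^r$ has norm at most $r^2\|\cdot\|^{r-2}$. With $\zeta=\rho\|b\|/\sqrt{x_e}$, Taylor's theorem bounds the left side of (3) by
$$\|a\|^r+\frac r{32}\|b\|^2(\|a\|+\zeta)^{r-2}.$$
Considering $\zeta\le\|a\|/r$ and $\zeta>\|a\|/r$ separately gives
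$$(\|a\|+\zeta)^{r-2}\le3\|a\|^{r-2}+(2r\zeta)^{r-2}.$$
The left side of (3) is thus at most
$$\|a\|^r+\frac r4\|a\|^{r-2}\|b\|^2+\frac{r\,2^{2-r}}{32}\Big(\frac r{x_e}\Big)^{r/2-1}\|b\|^r.$$
Bernoulli's inequality and $r2^{2-r}\le2$ prove (3).

Write $T'=T_{1/\sqrt2}$ and $\lambda^S=\prod_{e\in S}\lambda_e$. We show by induction on $|E|$ that every function $g$ satisfies
$$\|T_\rho g\|_r^r\le\sum_{S\subseteq E}\lambda^S\|T'D_Sg\|_2^r. \tag{4}$$
This is trivial for $E=\emptyset$. Otherwise write $g=g_0+\chi_eg_1$, where $g_0$ and $g_1$ do not depend on $e$. For each value of $\chi_e$, apply the induction hypothesis to $g_0+\rho\chi_eg_1$. This gives
$$\|T_\rho g\|_r^r\le\sum_{S\not\ni e}\lambda^S\,\mathbb E_{\chi_e}\|T'D_Sg_0+\rho\chi_eT'D_Sg_1\|_2^r.$$
By (3), each expectation is at most $\|T'D_Sg\|_2^r+\lambda_e\|T'D_{S\cup\{e\}}g\|_2^r$. This proves (4).

Finally, the hypothesis of the lemma gives $\lambda^S\|T'D_Sg\|_2^{r-2}\le2^{-|S|}\Lambda^{r-2}$. Substituting into (4),
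$$\|T_\rho g\|_r^r\le\Lambda^{r-2}\sum_S2^{-|S|}\sum_{U\supseteq S}2^{-|U\setminus S|}\hat g(U)^2=\Lambda^{r-2}\|g\|_2^2\le\Lambda^r.\qquad∎$$

### A.2 Proof of Corollary 4

For $\alpha\ge1/n$, Theorem 1 loses a factor $O(\log n)$. For $0<\alpha<1/n$, the monotone scheme of balance $1/n$ from its proof loses nothing.

For the lower bound we borrow a set system from the secretary problem [1]. Take $m=k^k$ groups of $k$ items, with each item present with probability $1/k$. A set is feasible if it lies in one group. With probability at least $1/2$, some group is entirely present. Keeping a uniformly random such group gives balance at least $k/(2m)$, by symmetry.

Let $\varphi$ be a monotone $\beta$-CRS. Form $B$ by choosing one uniform present item from each nonempty group of a sample. Then $\mathbb E|B|\ge m/2$. Given $e\in B$, the set $B$ can be coupled inside a sample conditioned to contain $e$, so $\varphi(B)$ contains $e$ with probability at least $\beta$. Feasibility forces $|\varphi(B)|\le1$, and hence $\beta\le2/m$.

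The ratio is at least $k/4$. Choosing the largest $k$ with $k^{k+1}\le n$ and padding the instance gives $\Omega(\log n/\log\log n)$. ∎
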